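# On the limits of group-wise and one-pass clipping in differentially private optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group-wise clipping saves memory in differentially private (DP) training by clipping and discarding some layers before back-propagation has finished. We determine what this costs when the gradient noise need not be symmetric. We consider smooth, strongly convex per-sample losses with condition number $\kappa$ and a common minimizer, and groups of at least two parameters. All-layer clipping converges on every such problem. Group-wise clipping with fixed thresholds converges for every grouping if $\kappa<3+2\sqrt2$, while for $\kappa>3+2\sqrt2$ two groups can make DP-SGD diverge almost surely.

The same constant governs every *one-pass* rule, meaning every fixed rule that rescales each group using the sample's gradient norms seen so far. We measure a rule by its *signal*: the worst-case norm of the mean clipped gradient far from the optimum, at unit sensitivity. With $M$ groups, the best signal is $\Theta(M^{-1/2})$ for $1<\kappa<3+2\sqrt2$ and $e^{-\Theta(M)}$ for $\kappa>3+2\sqrt2$. For layers of equal size, we also find the best data-independent book-keeping schedule under each memory budget. The resulting trade-off between signal and memory is logarithmic below the threshold and polynomial above it.

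## 1 Introduction

DP optimization replaces each per-sample gradient by a clipped one and adds Gaussian noise. For a loss $L=\frac1n\sum_iL_i$ on $\mathbb R^d$, a mini-batch $\mathcal B_t$ of size $B$, and a clipping rule $\phi$ with $\|\phi\|\le1$,

$$
\text{DP-SGD:}\quad w_{t+1}=w_t-\eta G_t,\qquad G_t=\frac1B\Big(\sum_{i\in\mathcal B_t}\phi(\nabla L_i(w_t))+\sigma\,\mathcal N(0,I)\Big).\tag{1}
$$

All such rules share one privacy guarantee, but they differ in memory. All-layer clipping [1] needs the norm of the whole gradient, so the book-keeping algorithm [7] holds every layer's tensors until the backward pass ends. Group-wise clipping [13, 10] splits the parameters into $M$ groups and frees each group once it has been back-propagated.

Bu, Liu, Wang, Zha and Karypis [4] describe this choice as an accuracy-memory trade-off. Assuming symmetric gradient noise of bounded variance, they prove an $O(T^{-1/4})$ rate after $T$ iterations, with a constant polynomial in $M$. They also find experimentally that non-uniform groupings improve the trade-off.

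We ask how far these conclusions extend without symmetry, when both the grouping and the clipping rule may be redesigned. The answer changes abruptly at the per-sample condition number

$$\kappa_*=3+2\sqrt2\approx5.83 .$$

### 1.1 Contributions

Unless stated otherwise, the per-sample losses are smooth and strongly convex with a common minimizer, and each group has at least two parameters.

1. **[A sharp convergence threshold]** For $\kappa<\kappa_*$, group-wise clipping with fixed thresholds attains the $O(T^{-1/4})$ rate without symmetry (Theorem 1). For $\kappa>\kappa_*$ and $M\ge2$, four quadratics make it diverge for every fixed choice of thresholds and learning rate (Theorem 2).

2. **[A lower bound for all one-pass rules]** Letting each clipping factor depend on the norms of earlier groups restores convergence. However, for every $\kappa>\kappa_*$, every such fixed rule has signal exponentially small in $M$. The optimal base of the exponential is $(2+o(1))/\sqrt\kappa$ as $\kappa\to\infty$ (Theorem 3).

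3. **[Consequences for training]** For linear losses and full batches, the same construction gives an exponential sample lower bound for every optimizer that uses a fixed one-pass rule, at a fixed privacy level (Corollary 4).

4. **[The optimal grouping]** For $\ell$ layers of equal size and $S$ tensors of spare memory, groups of sizes $S,2S,4S,\dots$ give the best signal among all data-independent book-keeping schedules (Theorem 5).

### 1.2 Related works

The closest work is [4]. Besides its convergence theorem, it shows that layer-wise clipping cannot reproduce all-layer clipping, but it proves no loss of accuracy. He et al. [10] observe such a loss for fixed thresholds and propose quantile-based adaptive thresholds, following [3]. Bu et al. [5] argue through the neural tangent kernel that layer-wise clipping can disturb convergence. Recent systems use layer-wise clipping [18], projected gradients [14], or two backward passes with randomized norms [17]. We know of no earlier lower bound that covers all one-pass rules.

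Clipping is known to be biased even with one group [8, 12]. That bias needs samples that disagree at the optimum, so it does not arise in our lower bounds.

With scalar groups, normalizing each group gives a sign method, and sign methods can fail on noiseless least squares. This is classical in adaptive filtering [9, 16], and Karimireddy et al. [11] give an example for signSGD. Those examples have rank-one per-sample Hessians, so $\kappa=\infty$, and each concerns one particular rule.

Our use of Ramsey's theorem, to make an arbitrary rule insensitive to scale, follows an idea of Yao [19] that has also been used in private learning [2].

| Clipping style | $1<\kappa<\kappa_*$ | $\kappa>\kappa_*$ |
|---|---|---|
| all-layer | converges, signal $\Theta(1)$ | converges, signal $\Theta(1)$ |
| group-wise, equal weights, $M\ge2$ | converges, signal $\Theta(M^{-1/2})$ | can diverge almost surely |
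| best one-pass rule | signal $\Theta(M^{-1/2})$ | signal $e^{-\Theta(M)}$ |

*Table 1: Summary for losses with a common minimizer. Constants depend on $\kappa$.*

## 2 Preliminaries

### 2.1 Clipping styles

Write $g=(g^{(1)},\dots,g^{(M)})$, numbering the groups in the order in which back-propagation reaches them. *Group-wise clipping* is

$$
\phi^{(m)}(g)=R_m\,\rho_m(\|g^{(m)}\|)\,\frac{g^{(m)}}{\|g^{(m)}\|},\qquad R_m>0,\quad\sum_mR_m^2=1,\tag{2}
$$

with value $0$ when $g^{(m)}=0$. Here $\rho_m(s)=s/(s+\gamma_m)$ for automatic (AUTO) clipping [6], and $\rho_m(s)=\min(1,s/\gamma_m)$ for Abadi's clipping [1], where $\gamma_m>0$. All-layer clipping is the case $M=1$. The setting of [4] is AUTO with $R_m=M^{-1/2}$ and $\gamma_m=0.01$.

**Definition 2.1.** A *one-pass rule* is a map with $\|\phi\|\le1$ of the form

$$\phi^{(m)}(g)=C_m\big(\|g^{(1)}\|,\dots,\|g^{(m)}\|\big)\,g^{(m)},$$

where the functions $C_m\ge0$ are arbitrary.

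Such a rule frees its tensors at the same times as (2). It stores only $M$ extra scalars per sample.

### 2.2 Losses and gradients

Our setting is as follows.

1. Each $L_i$ is $\mu$-strongly convex and $\mathcal L$-smooth, with $\kappa=\mathcal L/\mu$. Corollary 4 is the only exception.
2. The minimizer of $L$ is $w_*$, and $\zeta^2=\frac1n\sum_i\|\nabla L_i(w_*)\|^2$. The problem is *interpolating* if $\zeta=0$.
3. Every group has dimension at least two. Theorem 1 does not need this.
4. Mini-batches are uniform, with or without replacement, and independent across iterations.

Define

$$
\lambda=\frac{\mathcal L+\mu}2,\qquad\sin\theta=\frac{\kappa-1}{\kappa+1},\qquad\tau=\cos\theta=\frac{2\sqrt\kappa}{\kappa+1}.
$$

Then $\kappa<\kappa_*$ if and only if $\theta<45^\circ$, that is, $\tau>1/\sqrt2$.

**Fact 2.2.** Let $w\ne w_*$, $u=\lambda(w-w_*)$ and $v=u/\|u\|$.

(a) We have $\|\nabla L_i(w)-\nabla L_i(w_*)-u\|\le\|u\|\sin\theta$. In particular, if $\zeta=0$ then $\langle\nabla L_i(w),v\rangle\ge\tau\|\nabla L_i(w)\|$.

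(b) Every $z$ with $\|z-u\|\le\|u\|\sin\theta$ is the gradient at $w$ of a quadratic with minimizer $w_*$ and spectrum in $[\mu,\mathcal L]$. The condition holds if $\|z\|\le X$ and $\langle z,v\rangle\ge\tau X$, where $X=\tau\|u\|$.

*Proof.* The first claim of (a) is a rearrangement of the co-coercivity inequality [15, Theorem 2.1.12]. A point within $\|u\|\sin\theta$ of $u$ makes an angle at most $\theta$ with $u$, which gives the second.

For (b), write $z-u=tUu$ with $0\le t\le\sin\theta$ and $U$ a reflection or the identity. Take the Hessian $\lambda(I+tU)$. Under the last hypothesis, $\|z-u\|^2\le X^2-2X^2+\|u\|^2=\|u\|^2\sin^2\theta$. ∎

Let $F(w)=\frac1n\sum_i\phi(\nabla L_i(w))$ and $K=1+\sigma\sqrt{d+1}/B$. Given the past, $G_t$ has mean $F(w_t)$, and $\mathbb E\|G_t\|^p\le K^p$ for $1\le p\le4$. Expanding $\|w_{t+1}-w_*\|^2$ and summing gives

$$
\frac1T\sum_{t<T}\mathbb E\langle F(w_t),w_t-w_*\rangle\le\frac{\|w_0-w_*\|^2}{2\eta T}+\frac{\eta K^2}2.\tag{3}
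$$

We say that DP-SGD *converges* if, with $\eta\propto T^{-1/2}$, a uniformly chosen iterate tends to $w_*$ in probability. For all-layer clipping on an interpolating problem, Fact 2.2(a) gives

$$\langle F(w),w-w_*\rangle\ge\tau\|w-w_*\|\,\rho_1(\mu\|w-w_*\|).$$

By (3), all-layer clipping converges for every $\kappa$.

## 3 Convergence of group-wise clipping without symmetry

### 3.1 Below the threshold, every grouping converges

**Theorem 1.** *Let $\kappa<\kappa_*$ and $\Delta=1/\sqrt2-\sin\theta$. Run DP-SGD with a fixed group-wise clipping (2). Put $R=\min_mR_m$, $\gamma=\max_m\gamma_m$, $h=\eta\lambda$ and $u_t=\lambda(w_t-w_*)$. Then*

$$
\frac1T\sum_{t<T}\mathbb E\|u_t\|^2\le\frac{\|u_0\|^3/3+\gamma\|u_0\|^2}{R\Delta hT}+\frac{\gamma hK^2}{R\Delta}+\Big(\frac{hK^2}{R\Delta}\Big)^2+\frac{\sqrt2\,\zeta^2}{\Delta^2}.
$$

Since $\|\nabla L(w_t)\|\le2\|u_t\|$, interpolating problems have the $O(T^{-1/4})$ rate of [4]. For other problems the last term bounds the clipping bias, and it does not depend on the grouping.

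The proof uses the cubic potential

$$V(u)=\sum_m\frac1{R_m}\Big(\frac{\|u^{(m)}\|^3}6+\frac{\gamma_m\|u^{(m)}\|^2}2\Big).$$

**Lemma 3.1.** *For the rule (2) and all $u,g$, we have $\langle\nabla V(u),\phi(g)\rangle\ge\frac12\|u\|^2-\|g-u\|^2$.*

*Proof.* Both sides are sums over groups, so consider one group and drop its index. Let $p=\|u\|$, $s=\|g\|$ and $A=p^2/2+\gamma p$. The inequality is affine in the cosine between $u$ and $g$, so it follows from

$$|2ps-A\rho(s)|\le s^2+p^2/2 .$$

Both clipping functions satisfy $s/(s+\gamma)\le\rho(s)\le\min(1,s/\gamma)$. The upper bound gives $A\rho(s)\le p^2/2+ps$, which proves one direction.

For the other, put $Y=2ps-s^2-p^2/2$. Then $Y\le p^2/2$ and $Y\le ps$. Hence $Y(s+\gamma)\le As$, and so $Y\le A\rho(s)$. ∎

On an interpolating problem, the right side of Lemma 3.1 is at least $(\frac12-\sin^2\theta)\|u\|^2$. This is the source of $\kappa_*$.

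### 3.2 Above the threshold, two groups can diverge

**Theorem 2.** *Let $\kappa>\kappa_*$, and take $M\ge2$ groups of dimension at least two. There are four quadratic losses, with spectra in $[\mu,\mathcal L]$ and common minimizer $0$, such that the following hold for every group-wise clipping (2), every $B$ and every $\sigma>0$.*

*(a) There are $w_0\ne0$ and $\beta>0$ such that, for each $\eta\in(0,1]$, with probability at least $1/2$,*

$$\|w_t\|\ge\tfrac12\|w_0\|+\beta\eta t\quad\text{for all }t.$$

*(b) For every $\eta>0$ and every $w_0$, we have $\|w_t\|\to\infty$ almost surely.*

*Both claims persist if $R_m$ and $\gamma_m$ are re-tuned at each iteration from the past, provided that $R_m\ge R>0$ and $\gamma_m\le\gamma<\infty$ throughout.*

Theorem 2 of [4] says that group-wise clipping cannot reproduce all-layer clipping. The example above shows that the difference can decide between convergence and divergence. It also shows that the critical condition number falls from $\infty$ to $\kappa_*$ at the first split, and does not fall further.

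## 4 One-pass clipping

### 4.1 An algorithm that converges for every condition number

Divergence can be avoided by carrying the clipping factor from one group to the next.

> **Algorithm 1: Running-minimum clipping**
>
> **Parameters:** $\delta=\tau/(1+\tau)$ and $R_m=\sqrt{1-\delta^2}\,\delta^{M-m}$.
>
> 1. Set $C_0=1$ for each sample.
> 2. For $m=1,\dots,M$:
>    - Back-propagate through group $m$.
>    - For each sample, set $C_m=\min\{C_{m-1},R_m/\|g^{(m)}\|\}$.
>    - Sum $C_mg^{(m)}$ over the batch and free the tensors of group $m$.
> 3. Add noise and update as in (1).

This is a one-pass rule, because $\sum_mR_m^2\le1$.

**Lemma 4.1.** *If $\|v\|=1$ and $\langle g,v\rangle\ge\tau\|g\|$, then Algorithm 1 satisfies $\langle\phi(g),v\rangle\ge\min\{\tau\|g\|,\delta^{M+1}\}$.*

*Proof.* If $C_M=1$, then $\phi(g)=g$. Otherwise let $j$ be the last index with $C_j<C_{j-1}$, so that $C_M\|g\|\ge R_j$. The vector $\phi(g)-C_Mg$ vanishes in groups $m\ge j$ and has norm at most $R_m$ in each group $m<j$. Its total norm is therefore at most $R_j\delta/\sqrt{1-\delta^2}$. Thus

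$$
\langle\phi(g),v\rangle\ge R_j\Big(\tau-\frac\delta{\sqrt{1-\delta^2}}\Big)=\delta^{M-j+1}\big(\sqrt{1+2\tau}-1\big)\ge\delta^{M+1}.\qquad∎
$$

By Fact 2.2(a) and (3), Algorithm 1 converges on every interpolating problem with condition number $\kappa$. However, it gives the first group an exponentially small share of the sensitivity, while the noise is unchanged. We next show that an exponential loss is unavoidable.

### 4.2 Effect of the number of groups on the signal

**Definition 4.2.** The *signal* of a rule is

$$\mathrm{sig}_\kappa(\phi)=\lim_{D\to\infty}\ \inf\|F(w)\|,$$

where the infimum is over all interpolating problems with the given $\mu,\mathcal L$ and all $w$ with $\|w-w_*\|\ge D$. Let $\mathrm{sig}^*_\kappa(M)$ be the supremum over one-pass rules with $M$ groups.

The noise in (1) has standard deviation $\sigma/B$ in every direction, so the signal determines the worst-case signal-to-noise ratio of a private gradient. Small signal means that the mean update can be small in every direction, arbitrarily far from the optimum. The quantity $\mathrm{sig}^*_\kappa(M)$ does not depend on the group dimensions, provided they are at least two (Appendix A.3).

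**Theorem 3.** *Suppose that all groups have dimension at least two.*

*(a) If $1<\kappa<\kappa_*$, then*

$$\frac{2\tau^2-1}{\sqrt M}\le\mathrm{sig}^*_\kappa(M)\le\frac1{\sqrt M}.$$

*The lower bound holds for group-wise clipping with $R_m=M^{-1/2}$.*

*(b) If $\kappa>\kappa_*$, there is $c=c(\kappa)>0$ such that*

$$\Big(\frac\tau{1+\tau}\Big)^{M+1}\le\mathrm{sig}^*_\kappa(M)\le2e^{-cM}.$$

*(c) If $\tau\le1/16$, then also*

$$\mathrm{sig}^*_\kappa(M)\le\Big(\tau\,\frac{1+\sqrt\tau}{1-\sqrt\tau}\Big)^{M-1}.$$

Below the threshold, the rule used in [4] therefore has optimal signal among one-pass rules, up to a factor depending only on $\kappa$. Above it, no one-pass rule keeps a polynomial dependence on $M$. As $\kappa\to\infty$, the bases in the lower bound of (b) and in (c) are both $(2+o(1))/\sqrt\kappa$.

The proof compares two kinds of gradients. In one, the group norms grow very fast, so the early groups can point in any direction. In the other, they grow slowly, so the last group can point backwards. A mixture of the two cancels exactly unless the rule's output on the slow sequence decays geometrically relative to its output on the fast one.

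### 4.3 Consequences for training

The signal concerns a single point $w$. For losses whose gradients are locally constant, the same construction constrains whole runs.

**Corollary 4.** *Fix $0<\tau<1/\sqrt2$ and $\nu\in(0,1)$. There are $b,c>0$, depending only on $\tau$, such that the following hold with $s=2e^{-cM}$ for every one-pass rule on $M$ groups of dimension at least two. In both parts, the scale $X$ depends on the rule and can be taken arbitrarily large.*

*(a) **Samples.** For every even $n\le1/s$ there are vectors $z_1,\dots,z_n$ and a unit vector $v$ with*

$$(1-\nu)X\le\|z_i\|\le X,\qquad\langle z_i,v\rangle\ge\tau X,\tag{4}$$

*and with the following property. Consider the two problems $L_i(w)=\langle z_i,w\rangle$ and $L_i(w)=-\langle z_i,w\rangle$ on the unit ball, each of optimal value at most $-\tau X$. Take any optimizer that sees the data only through $T$ full-batch private gradients with $\sigma\ge4\sqrt T$. On one of the two problems, it returns a point with $L\ge0$ with probability at least $1/5$.*

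*(b) **Iterations.** There are a unit vector $v$ and convex $X$-Lipschitz losses, with $L_i(0)=0$ and $L_i(w)\ge\tau X\|w\|$, such that the following holds for any fixed $\eta,\sigma,B$. DP-SGD started at $Dv$ stays within distance $bD$ of its start for $\lfloor bD/(2\eta s)\rfloor$ iterations, with probability tending to $1$ as $D\to\infty$.*

All-layer AUTO clipping has neither difficulty once $X\ge\gamma_1/\nu$. In (a) it satisfies $\|\phi(z_i)-z_i/X\|\le\nu$. One private gradient $G$ then gives the point $-G/\|G\|$, whose expected excess loss is at most $2(\nu+\sigma\sqrt d/n)X$. In (b) it satisfies $\langle F(w),w\rangle\ge\tau\|w\|/2$. By (3), the average of $\mathbb E\|w_t\|$ is then at most $D^2/(\tau\eta T)+\eta K^2/\tau$.

## 5 Peak memory and the optimal grouping

We count activations and output gradients, as in the memory profile of [4]. Consider $\ell$ layers, each with at least two parameters, and suppose that every such tensor takes one unit of memory. Number the layers in back-propagation order. Time $t$ is the moment at which the output gradient of layer $t$ has been computed.

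A *schedule* fixes in advance a release time $\pi(l)\in\{l,\dots,\ell\}$ for each layer $l$. At that time, each sample's gradient in layer $l$ is multiplied by a nonnegative function of that sample's norms in layers $1,\dots,\pi(l)$. The layer's two tensors are then freed. The resulting rule must satisfy $\|\phi\|\le1$. This model includes non-contiguous groups and sliding windows.

The memory at time $t$ is

$$(\ell-t)+2\,\big|\{l:\ l\le t\le\pi(l)\}\big|.$$

Its peak is $\ell+1$ for non-private training and $2\ell$ for all-layer clipping. For $M$ equal groups it is $\ell+\ell/M$.

**Theorem 5.** *In this model, let $1\le S\le\ell$ be an integer. The supremum of the signal, over all schedules of peak memory at most $\ell+S$ and all rules on them, equals*

$$\mathrm{sig}^*_\kappa(M),\qquad M=\lceil\log_2(1+\ell/S)\rceil.$$

*Consecutive groups of sizes $S,2S,4S,\dots$, with the last one truncated, form an optimal schedule.*

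*Proof.* The doubling schedule has $M$ groups, with boundaries $t_m=\min\{\ell,S(2^m-1)\}$. During group $m$, its memory is at most $\ell+t_m-2t_{m-1}\le\ell+S$. It supports every one-pass rule on these groups.

Conversely, take any schedule within the budget. Set $t_0=0$. While $t_{m-1}<\ell$, let $t_m=\min\{\pi(l):l>t_{m-1}\}$, attained at a layer $l_m$. All layers in $(t_{m-1},t_m]$ are still held at time $t_m$, so

$$\ell-t_m+2(t_m-t_{m-1})\le\ell+S.$$

Hence $t_m\le S(2^m-1)$, and the procedure lasts at least $M$ steps. Moreover $\pi(l_m)<l_{m+1}$. On gradients supported in layers $l_1,\dots,l_M$, the rule is therefore a one-pass rule with $M$ groups. By Fact 2.2, the gradients of any interpolating problem on these layers also occur in the full space. So the signal is at most $\mathrm{sig}^*_\kappa(M)$. ∎

The doubling schedule carries out a suggestion made in [4] for two groups, which is to balance the memory peaks. It reaches the non-private peak with $\lceil\log_2(\ell+1)\rceil$ groups, whereas a uniform grouping needs $\ell$.

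Theorems 3 and 5 together give the trade-off as the relative overhead $S/\ell$ tends to zero.

- For $1<\kappa<\kappa_*$, the best signal is $\Theta\big(1/\sqrt{\log(\ell/S)}\big)$.
- For $\kappa>\kappa_*$, it is $(S/\ell)^{\Theta(1)}$. The upper and lower bounds on the exponent are both $\frac12\log_2\kappa-1+o(1)$ as $\kappa\to\infty$.

## 6 Discussion

The mild dependence on $M$ found in [4] survives without symmetry when every per-sample gradient stays within an angle $\theta<45^\circ$ of $w-w_*$, in the sense of Fact 2.2(a). Beyond that angle, group-wise clipping can diverge, and every one-pass rule loses signal exponentially in $M$. The grouping then matters greatly. The layer-wise and doubling schedules can have the same peak memory, yet their best signals are exponentially and polynomially small in the depth, respectively.

These are worst-case results, and the lower bounds concern rules chosen without knowing the gradient scale. They do not cover thresholds that track that scale without bound [3, 10], a second backward pass, or compressed storage of per-sample gradients. For general one-pass rules, our statements about whole runs use linear or Lipschitz convex losses. We leave open their analogue for strongly convex losses, as well as the boundary case $\kappa=\kappa_*$.

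## A Proofs

### A.1 Proof of Theorem 1

Write $x=\|u_t\|$. Lemma 3.1, Fact 2.2(a) and Minkowski's inequality give

$$
\langle\nabla V(u_t),F(w_t)\rangle\ge\frac{x^2}2-(x\sin\theta+\zeta)^2\ge\frac1{\sqrt2}\Big(\Delta x^2-\frac{\zeta^2}\Delta\Big).
$$

The second step uses $(x\sin\theta+\zeta)^2\le(\sin\theta+\Delta)(x^2\sin\theta+\zeta^2/\Delta)$.

We have $\|\nabla^2V(u)\|\le(\|u\|+\gamma)/R$ and $u_{t+1}=u_t-hG_t$. By Taylor's formula,

$$
\mathbb E[V(u_{t+1})\mid u_t]\le V(u_t)-\frac h{\sqrt2}\Big(\Delta x^2-\frac{\zeta^2}\Delta\Big)+\frac{h^2K^2(x+\gamma)}{2R}+\frac{h^3K^3}{6R}.
$$

Now use

$$
\frac{h^2K^2x}{2R}\le\frac{h\Delta x^2}5+\frac{5h^3K^4}{16R^2\Delta},\qquad\frac{h^3K^3}{6R}\le\frac{h^3K^4}{6R^2\Delta}.
$$

Since $\frac1{\sqrt2}-\frac15\ge\frac12$ and $\frac5{16}+\frac16\le\frac12$, we obtain

$$
\frac{h\Delta}2x^2\le V(u_t)-\mathbb E[V(u_{t+1})\mid u_t]+\frac{h\zeta^2}{\sqrt2\Delta}+\frac{\gamma h^2K^2}{2R}+\frac{h^3K^4}{2R^2\Delta}.
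$$

Take expectations and sum over $t<T$. The theorem follows from $V\ge0$ and $2V(u_0)\le(\|u_0\|^3/3+\gamma\|u_0\|^2)/R$. ∎

### A.2 Proof of Theorem 2

**The losses.** For $j=1,2$ write $w^{(j)}=(x_j,y_j)$ with $x_j\in\mathbb R$, and fix a unit vector $e_j$ in the space of $y_j$. For $\{j,k\}=\{1,2\}$ define

$$
L_{j,\pm}(w)=\tfrac12x_j^2-(1+2b)x_jx_k+\tfrac32x_k^2\pm b\,x_j\langle e_k,y_k\rangle+\|y_1\|^2+\|y_2\|^2+\sum_{m>2}\|w^{(m)}\|^2 .
$$

At $b=0$ the Hessians have eigenvalues $2-\sqrt2$, $2$ and $2+\sqrt2$, so their condition number is $\kappa_*$. Fix $b\in(0,1)$ small enough that they remain positive definite with condition number at most $\kappa$. All four have the same spectrum, so a common positive factor places it in $[\mu,\mathcal L]$. That factor only rescales the $\gamma_m$, and we omit it.

In group $j$, the four gradients are

$$
\big(x_j-(1+2b)x_k\pm b\langle e_k,y_k\rangle,\ 2y_j\big)\quad\text{and}\quad\big(3x_j-(1+2b)x_k,\ 2y_j\pm bx_ke_j\big).\tag{5}
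$$

We prove two properties of $F$, uniformly over $R_m\ge R$ and $\gamma_m\le\gamma$. The rest of the proof uses only these, so it also covers re-tuned parameters.

**Property 1.** *For all $w$, we have $\langle F_{y_j}(w),y_j\rangle\ge0$.*

The first pair in (5) contributes nonnegative multiples of $y_j$. The vectors of the second pair share their first coordinate. With that coordinate fixed, let $\psi(y)$ be the $y$-part of the clipped vector. The map $\psi$ is odd, and it is the gradient of a convex function because $\rho_j$ is nonnegative and nondecreasing. With $p=bx_ke_j$, monotonicity gives

$$\langle\psi(2y_j+p)+\psi(2y_j-p),y_j\rangle=\langle\psi(p+2y_j)-\psi(p-2y_j),y_j\rangle\ge0.$$

**Property 2.** *There are $\beta,\epsilon\in(0,1)$ and $D_*$ such that $F_{x_j}(w)\le-\beta$ whenever*

$$x_k\ge D_*,\qquad0\le x_j\le(1+b)x_k,\qquad\|y_1\|,\|y_2\|\le\epsilon x_k .$$

First take $y_1=y_2=0$. All four vectors in (5) have norm at least $bx_k$. After normalization, the first two have first coordinate $-1$, and the other two have first coordinate at most $3/\sqrt{9+b^2}$. The average is at most $-2\beta_0$, where $\beta_0=\frac14(1-3/\sqrt{9+b^2})$.

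Restoring $y$ moves each vector by at most $3\epsilon x_k$, and so moves its normalization by at most $6\epsilon/b$. If $\epsilon\le b/6$, then also $1-\rho_j\le2\gamma/(bx_k)$ at each vector. Choose $\epsilon$ and $D_*$ so that these two errors total at most $\beta_0$, and set $\beta=R\beta_0$.

**Escape.** Suppose that $w_0$ lies in

$$\Omega_D=\{x_1,x_2\ge D,\ \|y_1\|^2+\|y_2\|^2\le1\}.$$

Define

$$D_t=D+\beta\eta t,\qquad\Xi_t=\eta\sum_{s<t}(G_s-F(w_s)),\qquad Z_t=\|\Xi_t\|^2+\|y_{1,t}\|^2+\|y_{2,t}\|^2 .$$

By Property 1, the conditional mean of $Z_{t+1}$ is at most $Z_t+2\eta^2K^2$. Therefore

$$Z_t/D_t^2+2\eta^2K^2\sum_{s>t}D_s^{-2}$$

is a nonnegative supermartingale. Its initial value is at most $D^{-2}+2\eta K^2/(\beta D)$.

Put $\epsilon'=\min(b,\epsilon)/4$. By the maximal inequality, for large $D$ the event

$$\mathcal E=\{Z_t\le(\epsilon'D_t)^2\text{ for all }t\}$$

has probability at least $1/2$. Take also $D\ge\max(2D_*,8\eta/b)$. A single $D$ works for all $\eta\le1$.

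Let $\bar x_{j,t}$ be the $x_j$-coordinate of $w_t+\Xi_t$, so that $\bar x_{j,t+1}=\bar x_{j,t}-\eta F_{x_j}(w_t)$. We show by induction that, on $\mathcal E$, both $\bar x_{1,t}$ and $\bar x_{2,t}$ are at least $D_t$.

If $\bar x_{j,t}\ge D_t+2\eta$, the induction step follows from $\|F\|\le1$. Otherwise $x_{k,t}\ge(1-\epsilon')D_t$, and

$$0\le x_{j,t}\le(1+\epsilon')D_t+2\eta\le(1+b)(1-\epsilon')D_t\le(1+b)x_{k,t}.$$

Property 2 then applies and gives $\bar x_{j,t+1}\ge\bar x_{j,t}+\beta\eta\ge D_{t+1}$.

Hence $\|w_t\|\ge\sqrt2(1-\epsilon')D_t\ge D_t$ on $\mathcal E$. Starting from $x_1=x_2=D$, with all other coordinates zero, proves (a).

**Almost sure divergence.** Fix $\eta$ and a ball about the origin, and take $D$ as above and larger than the radius. From any point of the ball, the Gaussian noise puts the next iterate in $\Omega_D$ with probability at least some $p_0>0$. So each visit to the ball is the last one with conditional probability at least $p_0/2$. Every ball is therefore visited finitely often, almost surely. This proves (b). ∎

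### A.3 Proof of Theorem 3

**Lower bounds.** For (a), take (2) with $R_m=M^{-1/2}$ and $\gamma_m=\gamma$. Lemma 3.1 gives $\langle\nabla V(u),F(w)\rangle\ge(\tau^2-\frac12)\|u\|^2$, while $\|\nabla V(u)\|\le\sqrt M(\|u\|/2+\gamma)\|u\|$. Divide and let $\|u\|\to\infty$. The lower bound in (b) follows from Lemma 4.1.

**Pairs.** Fix a one-pass rule, and orthonormal vectors $e_m,f_m$ in each group. Given norms $x=(x_1,\dots,x_k)$ and cosines $\alpha_1,\dots,\alpha_k\in[-1,1]$, the associated *pair* consists of the two vectors

$$\sum_{m\le k}x_m\Big(\alpha_me_m\pm\sqrt{1-\alpha_m^2}\,f_m\Big).$$

The average of $\phi$ over the pair is

$$\sum_{m\le k}\alpha_m\Phi_m(x)\,e_m,\qquad\Phi_m(x):=x_mC_m(x_1,\dots,x_m).\tag{6}$$

Pairs show that the signal does not depend on the group dimensions. Given $u$, choose $e_m$ along $u^{(m)}$, arbitrarily if $u^{(m)}=0$. Replace each gradient by the pair with the same norms and cosines. This preserves its distance to $u$ and replaces $F$ by an orthogonal projection of $F$. By Fact 2.2, the infimum in Definition 4.2 may thus be taken over datasets of pairs, which use only two dimensions per group.

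**Tests.** A *test at scale $X$* is a mixture of at most two pairs whose vectors all satisfy (4) for one unit vector $v$. Its *value* is $\|\mathbb E\phi(z)\|$. Suppose that there are tests of value less than $s$ at arbitrarily large scales. Approximating the weights by rationals and applying Fact 2.2(b) then gives $\mathrm{sig}_\kappa(\phi)\le s$.

**Lemma A.1.** *Let $N\ge1$ be an integer, $q>1$, $a,a'\in(0,1)$ and $\omega\in(0,\pi/2)$. Put*

$$Q=(1-q^{-2})^{-1/2},\qquad W=\Big(\sum_{j=1}^Nq^{-2j}\Big)^{1/2},$$

*and suppose that*

$$aW\cos\omega-\sin\omega\ge\tau Q,\qquad a'\sin\omega>\tau.\tag{7}$$

*Then for every one-pass rule, every $\nu\in(0,1)$, every $X_0>0$ and every $s>(aa')^{M/N-1}$, some test at scale at least $X_0$ has value less than $s$.*

*Proof.* Decreasing $\nu$ only restricts the tests. Since $qW<Q$, we may therefore assume

$$(1-\nu)a'\sin\omega-\nu\ge\tau,\qquad(1-\nu)Q\ge qW.\tag{8}$$

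Choose $\iota>1$ with $\iota aa'<1$ and $\iota(\iota aa')^{M/N-1}<s$. Suppose, for a contradiction, that every test at scale at least $X_0$ has value at least $s$.

*Step 1: fast sequences.* Let $\Lambda=\{X_0(1+1/\nu)^j:j\ge0\}$. Any $\xi_1<\dots<\xi_k$ in $\Lambda$, with $k\le M$, define a *fast sequence*

$$h_m=(1-\nu)Qq^m\xi_m,\qquad m\le k.$$

With $X=Qq^k\xi_k$, we have

$$h_k=(1-\nu)X,\qquad\sum_{m<k}h_m\le\nu X.\tag{9}$$

Since $1-\nu\ge\tau$, the pair with norms $h$ and cosines $(0,\dots,0,1)$ is a test with $v=e_k$. By (6),

$$s\le\Phi_k(h)\le1.\tag{10}$$

Color each $M$-element subset of $\Lambda$ by the vector $(\lfloor\log_\iota\Phi_m(h)\rfloor)_{m\le M}$. By (10) there are finitely many colors. The infinite Ramsey theorem gives an infinite $\Lambda'\subseteq\Lambda$ whose $M$-element subsets all have the same color. So there are $P_1,\dots,P_M>0$ with

$$P_m\le\Phi_m(h)\le\iota P_m\tag{11}$$

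for every fast sequence drawn from $\Lambda'$. This includes sequences shorter than $M$, because extending a sequence does not change its earlier outputs. Since $\|\phi\|\le1$, we have $\sum_mP_m^2\le1$.

*Step 2: a slow sequence.* Fix $\xi_1<\dots<\xi_M=\xi$ in $\Lambda'$. Define

$$x_1=(1-\nu)Qq\xi,\qquad x_m=q^m\xi\quad(2\le m\le M),\qquad X_k=Qq^k\xi .$$

The identity $Q^2q^2+\sum_{m=2}^kq^{2m}=Q^2q^{2k}$ gives

$$(1-\nu)X_k\le\|(x_1,\dots,x_k)\|\le X_k.\tag{12}$$

For $2\le k\le M+1$, let $I_k=\{m\ge1:k-N\le m<k\}$, and let $v_k$ be the unit vector along $\sum_{m\in I_k}x_me_m$. Then

$$\Big(\sum_{m\in I_k}x_m^2\Big)^{1/2}\ge Wq^k\xi.\tag{13}$$

This is an equality if $1\notin I_k$. Otherwise $I_k=\{1,\dots,k-1\}$, and it follows from (12) and (8).

Put $r_m=\Phi_m(x)/P_m$. The number $x_1$ is the fast sequence of length one defined by $\xi$, so $r_1\le\iota$.

*Step 3: the ratios contract.* We claim that

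$$r_k\le\iota aa'\max_{m\in I_k}r_m\qquad(2\le k\le M).\tag{14}$$

Suppose that this fails at $k$. In particular $\Phi_k(x)>0$. Let $h$ be the fast sequence defined by $(\xi_1,\dots,\xi_{k-1},\xi)$, and let $v=v_k\cos\omega+e_k\sin\omega$. For $m\in I_k$ set

$$\alpha_m=aa'\,\frac{\Phi_k(h)\,\Phi_m(x)}{\Phi_k(x)\,\Phi_m(h)}.$$

By (11), $0\le\alpha_m\le\iota aa'r_m/r_k<1$. Consider the following two pairs.

| Pair | Norms | Cosine in $m\in I_k$ | Cosine in group $k$ | Other cosines | Weight proportional to |
|---|---|---|---|---|---|
| slow | $(x_1,\dots,x_k)$ | $a$ | $-1$ | $0$ | $a'\Phi_k(h)$ |
| fast | $h$ | $-\alpha_m$ | $a'$ | $0$ | $\Phi_k(x)$ |

By (12) and (9), all four vectors have norms in $[(1-\nu)X_k,X_k]$. For the slow pair, (13) and (7) give

$$\langle z,v\rangle\ge q^k\xi\,(aW\cos\omega-\sin\omega)\ge\tau X_k .$$

For the fast pair, (9) and (8) give

$$\langle z,v\rangle\ge\big((1-\nu)a'\sin\omega-\nu\big)X_k\ge\tau X_k .$$

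The mixture is therefore a test. By (6), its mean clipped gradient vanishes in group $k$ by the choice of weights. It vanishes in each $m\in I_k$ by the choice of $\alpha_m$, and it is zero in all other groups. The test has value $0$, a contradiction. This proves (14).

*Step 4: a test of small value.* Induction on (14) gives $r_k\le\iota(\iota aa')^{(k-1)/N}$. Take the pair with norms $x$, with cosine $1$ on $I_{M+1}$ and $0$ elsewhere. By (7), $W\ge\tau Q$. Hence (12) and (13) show that this pair is a test at scale $X_M$, with $v=v_{M+1}$. Its value is

$$\Big(\sum_{m\in I_{M+1}}r_m^2P_m^2\Big)^{1/2}\le\max_{m\in I_{M+1}}r_m\le\iota(\iota aa')^{M/N-1}<s.$$

This contradiction proves the lemma. ∎

**Upper bound in (a).** Since $\tau<1$, choose $\nu$ with $1-\nu\ge\tau$, and take any $q>1$. The derivation of (10) needs nothing more. Thus, for any $0<s<\mathrm{sig}_\kappa(\phi)$ and large $X_0$, a fast sequence of length $M$ has $\Phi_m(h)\ge s$ for every $m$. Hence $Ms^2\le1$.

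**Upper bound in (b).** Here $\tau<1/\sqrt2$. Take $\omega=\pi/4$ and $a=a'$ with $\max(\sqrt2\tau,3/4)<a<1$. The second condition of (7) holds, and the first reads $aW-1\ge\sqrt2\tau Q$.

As $q\downarrow1$ we have $Q\to\infty$, so we can fix $q$ with $Q(a/q-\sqrt2\tau)>1$. As $N\to\infty$ we have $W\to Q/q$, so the first condition holds for some $N$ depending only on $\tau$. With $c=\frac2N\ln\frac1a$,

$$(aa')^{M/N-1}=a^{-2}e^{-cM}<2e^{-cM}.$$

Lemma A.1 now gives tests of value less than $2e^{-cM}$ at arbitrarily large scales.

**Upper bound in (c).** Take $N=1$, $\sin\omega=\tau^{1/4}$ and $q=1/\cos\omega$. Then $Q=\tau^{-1/4}$ and $W=\cos\omega$. The first condition of (7) holds with equality for

$$a=\tau^{1/4}\,\frac{1+\sqrt\tau}{1-\sqrt\tau}\le\frac56 .$$

The second holds for every $a'\in(\tau^{3/4},1)$. Apply Lemma A.1 and let $a'\downarrow\tau^{3/4}$. ∎

### A.4 Proof of Corollary 4

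Let $\tau'=\frac12(\tau+1/\sqrt2)$ and $b=(\tau'-\tau)/2$. Apply the proof of Theorem 3(b) with $\tau'$ in place of $\tau$. It gives a test of value less than $s=2e^{-cM}$, at an arbitrarily large scale $X$, whose vectors satisfy $\langle z,v\rangle\ge\tau'X$.

**(a)** Form a dataset from $n/2$ pairs, rounding the mixture weight with error at most $1/n$. Then $g=\sum_i\phi(z_i)$ satisfies $\|g\|\le ns+2\le3$.

One-pass rules are odd, and the gradients do not depend on $w$. Up to the factor $1/n$, the optimizer therefore sees $T$ independent draws from $\mathcal N(g,\sigma^2I)$ on the first problem, and from $\mathcal N(-g,\sigma^2I)$ on the second. The total variation distance between these transcripts is

$$\mathbb P\big(|\mathcal N(0,1)|\le\sqrt T\|g\|/\sigma\big)\le\mathbb P\big(|\mathcal N(0,1)|\le3/4\big)<3/5 .$$

Every output has $L\ge0$ on at least one of the two problems. The two failure probabilities therefore sum to at least $2/5$.

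**(b)** Choose rational weights that keep the value below $s$, and set

$$L_i(w)=\max\{\langle z_i,w\rangle,\ \tau X\|w\|\}.$$

If $\|w-Dv\|\le bD$, then $\langle z_i,w\rangle\ge(\tau+b)XD>\tau X\|w\|$, so $\nabla L_i(w)=z_i$. Until it leaves this ball, DP-SGD is a random walk whose mean step has norm less than $\eta s$.

Over $T=\lfloor bD/(2\eta s)\rfloor$ steps, the mean displacement is at most $bD/2$. By Doob's inequality, the centered walk exceeds $bD/2$ in norm during these steps with probability at most $4\eta^2K^2T/(bD)^2=O(1/D)$. ∎
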